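# Limits of the Implicit Bias of the Projected Subgradient Method for Subspaces of Unknown Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subspace recovery (RSR) asks for a $d$-dimensional subspace given $N$ inliers mixed with $M$ outliers. When the codimension $c$ is unknown, Giampouras, Haeffele and Vidal run a projected subgradient method (PSGM) for Dual Principal Component Pursuit (DPCP) from $c'\ge c$ random points and take the span of the limits. We determine how far guarantees for this method can be improved, for noiseless inliers and worst-case outliers, in the regime $1\ll c\ll d$.

The answer depends on one combination of the standard DPCP statistics, $\Lambda=\sqrt d\,M\eta_O/(Nc_{X,\min})$. Consider the best step sizes in a broad class that contains the published diminishing rules. For fixed $\Lambda$ and $c'=O(c)$, the worst-case failure probability is $(\operatorname{erf}(\Lambda/\sqrt2)+o(1))^{c'}$. For $\log c'=o(c)$, it passes sharply from $0$ to $1$ at $\Lambda=\sqrt{2\log c'}$. The lower bound comes from explicit datasets, one of which disproves the probability bound in their recovery theorem for finite data. The matching upper bound holds even for $c'=c$. It rests on a sharp singularity estimate for matrices whose i.i.d. columns are arbitrary bounded perturbations of Gaussian vectors.

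## 1 Introduction

Robust subspace recovery (RSR) is the task of finding a linear subspace $\mathcal S\subset\mathbb R^D$ from a dataset in which only some points, the inliers, lie in $\mathcal S$. It is especially delicate when the dimension $d$ of $\mathcal S$ is close to $D$ and the codimension $c=D-d$ is not given.

**DPCP for a single normal vector.** Let $\tilde X=[X\;\,O]$ have unit columns, namely $N$ inliers $X$ that span $\mathcal S$ and $M$ outliers $O$, in an order unknown to the algorithm. Dual Principal Component Pursuit (Tsakiris & Vidal, 2018) seeks a vector of the orthogonal complement $\mathcal S_\perp$ by solving
$$\min_{b}\ \|\tilde X^\top b\|_1\quad\text{s.t.}\quad\|b\|_2=1.\tag{1}$$
Zhu et al. (2018) gave conditions under which a projected subgradient method (PSGM) converges to such a vector. They compare a statistic $M\eta_O$ of the outliers with a statistic $Nc_{X,\min}$ of the inliers (see Section 3).

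**DPCP for unknown $c$.** Giampouras et al. (2022) proposed DPCP-PSGM, which runs PSGM from $c'\ge c$ independent random points. They observed that each limit is a rescaled and perturbed copy of the projection of its starting point onto $\mathcal S_\perp$. From this *implicit bias*, their Theorem 7 concludes that if the perturbations are small, the limits span $\mathcal S_\perp$ except with exponentially small probability. This leaves open how large the perturbations may be, and what failure probability can really be attained.

**Contributions.** We answer both questions when $c\to\infty$ and $d/c\to\infty$. Put
$$\Lambda=\sqrt d\,\frac{M\eta_O}{Nc_{X,\min}},\qquad p(t)=\mathbb P\big(|\mathcal N(0,1)|\le t\big)=\operatorname{erf}(t/\sqrt2).$$

1. First, we construct finite datasets on which DPCP-PSGM fails with probability at least $(p(\Lambda)-o(1))^{c'}$. For $1\ll\Lambda\ll\sqrt d$ they require $e^{(1-o(1))\Lambda^2/2}$ runs (Theorem 3). This holds for all *admissible* step sizes, meaning steps that obey the usual upper bound and do not stop abruptly, even if they are chosen with knowledge of $\mathcal S$. An instance with one outlier shows that the probability bound in Theorem 7 of Giampouras et al. is false (Corollary 4).
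2. Second, we study $m\ge n$ i.i.d. vectors in $\mathbb R^n$, each within a fixed distance $L$ of a standard Gaussian vector. We prove that they fail to span with probability at most $(p(L)+o(1))^m$, and the base $p(L)$ is optimal (Theorem 8). The perturbation may depend on the Gaussian vector in any way.
3. Third, we deduce that suitable geometric step sizes match the lower bound on every dataset (Theorem 10 and Corollary 11). The base $p(\Lambda)$ is attained for fixed $\Lambda$ and $c\le c'=O(c)$. The threshold $\Lambda=\sqrt{2\log c'}$ is attained for $\log c'=o(c)$.

## 2 Related work

**Robust Subspace Recovery.** Lerman & Maunu (2018) survey the field. The orthogonal versions of DPCP (Zhu et al., 2019; Ding et al., 2021) and the globally convergent reweighted least squares method of Lerman et al. (2025) take the dimension as an input. Sharp thresholds are known for some other estimators (Hardt & Moitra, 2013; Lerman & Zhang, 2026). For the span of independent PSGM runs, we know of no analysis besides that of Giampouras et al. (2022), and of no lower bound. The idea of viewing the limits as perturbed projections is theirs. Our lower bounds concern their algorithm, and do not say that RSR itself is hard on our datasets.

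**Singularity of random matrices.** Kahn, Komlós & Szemerédi (1995) proved that random sign matrices are singular with exponentially small probability. Sharp rates for i.i.d. discrete entries are due to Tikhomirov (2020), Jain et al. (2021) and Hu et al. (2026). Tao & Vu (2007) allow dependent integer entries under a Fourier-type hypothesis. Our columns need not have independent coordinates, arithmetic structure or a density, so these results do not apply. Elementary arguments also fall short when $m=n$. Weyl's inequality needs $L=O(1/n)$, and exposing the columns one at a time gives no bound below the constant $p(L)$.

**Borrowed techniques.** We use the swapping argument of Kahn et al. (1995), in the form given by Tao & Vu (2006). Their auxiliary vectors are sparse sign vectors. Ours are samples conditioned on a common noisy observation, as in stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). This resembles counting rich flats through tuples of nearby points in incidence geometry (e.g., Łaba & Solymosi, 2007). The separate treatment of a small family of exceptional normals, and the passage from distances to singular values, follow Rudelson & Vershynin (2008).

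## 3 The Projected Subgradient Method and its step sizes

Write $\|\cdot\|$ for the Euclidean or spectral norm, and set $\operatorname{sgn}(0)=0$. A run of PSGM for (1) is
$$b^{k+1}=\hat b^k-\mu^k\tilde X\operatorname{sgn}(\tilde X^\top\hat b^k),\qquad \hat b^{k+1}=b^{k+1}/\|b^{k+1}\|.$$
DPCP-PSGM performs $c'$ runs from independent uniform unit vectors. It *succeeds* if all runs converge and the matrix $\hat B^*$ of their limits has column span $\mathcal S_\perp$. Otherwise it *fails*.

We use the statistics of Zhu et al. (2018). Let $c_{X,\min}$ and $c_{X,\max}$ be the minimum and maximum of $\frac1N\|X^\top b\|_1$ over unit vectors $b\in\mathcal S$, and let
$$c_{O,\max}=\frac1M\max_{\|b\|=1}\|O^\top b\|_1,\qquad \eta_O=\frac1M\sup_{\|b\|=1}\|(I-bb^\top)O\operatorname{sgn}(O^\top b)\|\le1 .$$
We abbreviate
$$\chi=\frac{c_{X,\max}}{c_{X,\min}},\qquad \rho=\frac{M\eta_O}{Nc_{X,\min}}=\frac{\Lambda}{\sqrt d},\qquad \nu_k=Nc_{X,\min}\,\mu^k,\qquad \mu'=\frac1{4\max\{Nc_{X,\min},Mc_{O,\max}\}}.$$

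For independent uniform inliers, symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbb E\sup_{b\in\mathcal S,\ \|b\|=1}\Big|\tfrac1N\|X^\top b\|_1-c_d\Big|\le\frac4{\sqrt N},\qquad c_d=(1+o(1))\sqrt{\frac2{\pi d}},\tag{2}$$
where $c_d$ is the mean absolute coordinate of a uniform unit vector in $\mathbb R^d$. So for large $N/d$ there are inlier sets with $\chi=1+O(\sqrt{d/N})$.

**Definition.** A sequence of step sizes is *admissible* if
$$0<\mu^k\le\mu'\quad\text{and}\quad\sum_{i>k}\mu^i\ge\tfrac52\,\mu^k\qquad\text{for all }k.$$

The piecewise geometric rule analyzed by Zhu et al. (2018) and Giampouras et al. (2022) is admissible. It keeps a step $\mu^0\le\mu'$ for $K_0$ iterations and then multiplies it by $\beta$ every $K_*$ iterations, and its hypotheses force $\beta K_*\ge2\sqrt2$. Subject to $\mu^k\le\mu'$, every non-summable sequence is admissible, and so is $\mu^0\beta^k$ for $\beta\ge5/7$. A line search is covered only if the steps it produces are admissible.

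It is convenient to remove the normalization from the iteration. All proofs are in the Appendix.

**Lemma 1.** *Let $Q$ consist of some columns of $O$, and let $Y$ consist of the other columns of $\tilde X$. Suppose that $0<\mu^k\le\mu'$ and $\chi\nu_k\le1/2$ for all $k$, and that $\hat b^0=x_0/\|x_0\|$. Then the run is well defined and $\hat b^k=x_k/\|x_k\|$, where*
$$x_{k+1}=x_k-\frac{h_k}{Nc_{X,\min}}\Big(Y\operatorname{sgn}(Y^\top x_k)+(I-\hat b^k\hat b^{k\top})Q\operatorname{sgn}(Q^\top x_k)\Big)$$
*for numbers $h_k$ with $\nu_k\|x_k\|\le h_k\le\frac43\nu_k\|x_k\|$.*

We write $x_k=w_k+y_k$ with $w_k\in\mathcal S$ and $y_k\in\mathcal S_\perp$. A uniform starting point corresponds to $x_0\sim\mathcal N(0,I_D)$.

## 4 The limits of DPCP-PSGM in subspaces of unknown codimension

We first give the lower bound. We then study an idealized model of implicit bias, and transfer the result to PSGM to show that the lower bound is sharp.

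### 4.1 Loss of rank in PSGM's iterates

**Construction.** Let $0\le\gamma\le1/100$, and take any inliers with $\chi\le1+\gamma$. The outliers are:

- $M_1\ge1$ copies of a unit vector $v\in\mathcal S_\perp$, where $\rho_1:=M_1/(Nc_{X,\min})\le1/100$;
- any further set $O'$ of $M'$ points, possibly empty, with $M'\eta_{O'}\le\gamma M_1$.

The triangle inequality gives $|\rho-\rho_1|\le\gamma\rho_1$. For fixed $D$, uniform random points have $M'\eta_{O'}=O(\sqrt{M'})$ in probability (Zhu et al., 2018). The copies of $v$ can therefore be a vanishing fraction of an outlier set that is as well distributed as we like.

**Lemma 2.** *On such a dataset, consider a run with admissible step sizes and*
$$|v^\top x_0|<(1-4\gamma)\rho\,\|w_0\|.\tag{3}$$
*If the run converges to a vector $b^*\in\mathcal S_\perp$, then $v^\top b^*=0$.*

The reason is that steps long enough to remove the component in $\mathcal S$ also remove the component along $v$. Let $p_d(t)$ be the probability that a Student variable with $d$ degrees of freedom lies in $[-t,t]$. Then $p_d\to p$ uniformly as $d\to\infty$.

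**Theorem 3.** *Take any $c,c'\ge1$ and any dataset of the above form. Let every run use admissible step sizes, which may depend on $\mathcal S$, the data and all starting points. Then*
$$\mathbb P(\text{failure})\ge p_d\big((1-4\gamma)\Lambda\big)^{c'},\qquad \mathbb P(\text{success})\le c'\Big(1+\frac{(1-4\gamma)^2\Lambda^2}{d}\Big)^{-d/2}.$$

The bounds remain true if runs that do not reach $\mathcal S_\perp$ are discarded. When $\rho$ is a small constant, exponentially many runs in $d$ are needed.

**Corollary 4.** *The probability bound in Theorem 7 of Giampouras et al. (2022) is false for every choice of its absolute constants. For $c=c'=2$ and all large $d$, there are step sizes and a dataset with one outlier for which it asserts a failure probability of $e^{-\Omega(d)}$. Yet with probability at least $25^{-\sqrt d}$, all of its hypotheses hold and DPCP-PSGM fails.*

Their proof shows that the perturbed starting vectors are linearly independent in $\mathbb R^D$. This does not control their rank after projection onto $\mathcal S_\perp$. Their result for the continuous version of DPCP is not affected.

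### 4.2 The rank of perturbed Gaussian vectors

Call a random vector $z\in\mathbb R^n$ an *$L$-perturbed Gaussian* if it can be coupled with $g\sim\mathcal N(0,I_n)$ so that $\|z-g\|\le L$ almost surely. Let $z_1,\dots,z_m$ be independent copies of $z$, and assume $n\ge2$.

If $z$ is obtained by setting the first coordinate of $g$ to zero whenever it lies in $[-L,L]$, the copies fail to span with probability at least $p(L)^m$. Other perturbations, such as rounding to a lattice, put mass on a huge number of hyperplanes. We show that none of them does better on the exponential scale.

Given $\alpha,r\in(0,1)$, call a unit vector $u$ *heavy* if $\mathbb P(|u^\top z|\le r)\ge\alpha$, and *light* otherwise. Heavy vectors lie near a subspace whose dimension does not depend on $n$.

**Lemma 5.** *There are a constant $C_\alpha$, depending only on $\alpha$, and a subspace $E$ with $\dim E\le C_\alpha L^2$, such that every heavy vector is within distance $\tau:=C_\alpha\sqrt r$ of $E$.*

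Heavy normals can therefore be handled with a small net. Let $\varphi(t)=\mathbb E\exp(-t(|\zeta|-L)_+^2)$, where $\zeta\sim\mathcal N(0,1)$.

**Lemma 6.** *If $\tau<1$, $m\ge n-1$, $A\ge3$ and $t>0$, then*
$$\mathbb P(\text{some heavy vector is orthogonal to }z_1,\dots,z_m)\le e^{-A^2m/2}+(3/\tau)^{C_\alpha L^2}\big(e^{36A^2\tau^2t}\varphi(t)\big)^m .$$

Light vectors are too numerous for a net. The next lemma is the main step.

**Lemma 7.** *If $m\ge n\ge240L^2/(\alpha^6r^2)$, then*
$$\mathbb P(\text{some light vector is orthogonal to }z_1,\dots,z_m)\le2(16\sqrt\alpha)^m .$$

Together these lemmas give the following.

**Theorem 8.** *Let $m\ge n\to\infty$ and fix $\varepsilon\in(0,2)$. The following hold uniformly over $L$-perturbed Gaussians.*

*(a) If $L>0$ is fixed, then $\mathbb P(\operatorname{rank}[z_1\cdots z_m]<n)\le(p(L)+o(1))^m$.*

*(b) If $L\le\sqrt{(2-\varepsilon)\log n}$, then $\sigma_n([z_1\cdots z_n])\ge n^{-3}$ with probability $1-o(1)$.*

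*(c) If $L\le\sqrt{(2-\varepsilon)\log m}$, then $\operatorname{rank}[z_1\cdots z_m]=n$ with probability $1-o(1)$.*

### 4.3 A matching guarantee for PSGM's iterates

To apply Theorem 8 we need a bound on the perturbation with the correct leading constant. For geometric steps $\mu^k=\mu^0\beta^k$, put $T=\sum_k\nu_k=\nu_0/(1-\beta)$.

**Lemma 9.** *Consider any dataset and geometric steps with $\rho\le\gamma\le1/4$, $\mu^0\le\mu'$ and $0<\nu_0\le\gamma/(16\chi^2)$. Let $R=\|y_0\|>0$ and $H=\|w_0\|/(1-2\gamma)+3TR$. Suppose that*
$$T\ge4+3\log(1+2\|w_0\|/R)\quad\text{and}\quad\rho H\le R/2 .$$
*Then the run converges to $z/\|z\|$ for some $z\in\mathcal S_\perp$ with $\|z-y_0\|\le\rho H$.*

For a Gaussian start, $\|w_0\|\approx\sqrt d$ and $R\approx\sqrt c$. So $\rho H\approx\Lambda$ provided that $\gamma$ is small and $T$ is not too large.

**Assumption A.** *We have $c\to\infty$, $d/c\to\infty$ and $c'\ge c$. All runs use the same geometric steps, with*
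$$\mu^0\le\mu',\qquad \chi^2\nu_0\to0,\qquad 2\log(d/c)\le T=o(\sqrt{d/c}).$$

Such steps exist for every dataset, and they are admissible for large $c$. As in earlier work, they depend on the statistics of the data. They need not depend on $c$, since $T=2\log D$ is allowed whenever $c=o(D/\log^2D)$.

**Theorem 10.** *Fix $\varepsilon\in(0,2)$. Under Assumption A, the following hold for every sequence of datasets.*

*(a) If $\Lambda=o(\sqrt c)$ and $\log c'=o(c)$, then with probability $1-o(1)$ all runs converge to normal vectors of $\mathcal S$.*

*(b) If $\Lambda\le\lambda$ for a fixed $\lambda>0$ and $c'=O(c)$, then $\mathbb P(\text{failure})\le(p(\lambda)+o(1))^{c'}$.*

*(c) If $\Lambda\le\sqrt{(2-\varepsilon)\log c'}$ and $\log c'=o(c)$, then $\mathbb P(\text{failure})\to0$. If moreover $\Lambda\le\sqrt{(2-\varepsilon)\log c}$, then $\sigma_c(\hat B^*)\ge c^{-4}$ with probability $1-o(1)$.*

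For given $d,c,c'$, define the worst-case failure probability under the best step sizes by
$$P^*(\lambda)=\sup_{\text{datasets with }\Lambda\le\lambda}\ \ \inf_{\text{admissible step rules}}\ \mathbb P(\text{failure}).$$

**Corollary 11.** *Let $c\to\infty$, $d/c\to\infty$ and $c'\ge c$.*

*(a) If $\lambda>0$ is fixed and $c'=O(c)$, then $P^*(\lambda)=(p(\lambda)+o(1))^{c'}$.*

*(b) If $a>0$ is fixed and $\log c'=o(c)$, then $P^*(\sqrt{a\log c'})$ tends to $0$ for $a<2$ and to $1$ for $a>2$.*

**Remark.** Finding normal vectors and spanning $\mathcal S_\perp$ have different thresholds. Suppose that $\sqrt{(2+\varepsilon)\log c'}\le\Lambda=o(\sqrt c)$, and take the datasets of Section 4.1 with $\gamma\to0$. Under Assumption A, with high probability every run returns an exact normal vector and the estimated codimension is still too small.

**Remark.** For uniform inliers with $N/d\to\infty$, equation (2) and the bound $\eta_O\le1$ turn the threshold into a count. In the regime of Corollary 11(b), the number of arbitrary outliers that DPCP-PSGM tolerates is
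$$M=\Big(\frac2{\sqrt\pi}+o(1)\Big)\frac Nd\sqrt{\log c'} .$$

## 5 Conclusions

For noiseless inliers, admissible step sizes and $1\ll c\ll d$, we found the exact worst-case limits of the implicit bias of DPCP-PSGM. Already $c$ runs span the orthogonal complement up to $\Lambda\approx\sqrt{2\log c}$. Overestimating the codimension helps only logarithmically, since $c'=e^{o(c)}$ runs move the threshold to $\sqrt{2\log c'}$. To leading order, no set of outliers is more harmful than repeated copies of one normal vector. Sharp bounds for fixed $c$, for noisy inliers and for unrestricted line searches remain open.

## A Appendix

We use two standard Gaussian estimates. If $g$ is Gaussian in $\mathbb R^j$ with identity covariance and any mean, then for all $R,\theta>0$,
$$\mathbb P(\|g\|\le R)\le e^{R^2/(2\theta^2)}\theta^j,\qquad\text{and in particular}\qquad\mathbb P(\|g\|\le R)\le(eR^2/j)^{j/2}.\tag{4}$$
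Indeed, bounding the density by $(2\pi)^{-j/2}$ gives $\mathbb Ee^{-\|g\|^2/(2\theta^2)}\le\theta^j$, and Markov's inequality applies. The second bound is the case $\theta=R/\sqrt j$.

If $G$ is an $n\times m$ standard Gaussian matrix and $t\ge0$, then (Davidson & Szarek, 2001)
$$\mathbb P(\|G\|>\sqrt n+\sqrt m+t)\le e^{-t^2/2}.\tag{5}$$

### A.1 Proof of Lemma 1

Write $b=\hat b^k$. We have $b^\top b^{k+1}=1-\mu^k\|\tilde X^\top b\|_1\ge1-\chi\nu_k-\frac14>0$, so $b^{k+1}\ne0$. Decompose
$$Q\operatorname{sgn}(Q^\top b)=\|Q^\top b\|_1\,b+(I-bb^\top)Q\operatorname{sgn}(Q^\top b),$$
and note that $0\le\mu^k\|Q^\top b\|_1\le\frac14$. Multiplying $b^{k+1}$ by $\|x_k\|/(1-\mu^k\|Q^\top b\|_1)$ gives the recursion, with $h_k=\nu_k\|x_k\|/(1-\mu^k\|Q^\top b\|_1)$. ∎

We also record that the inlier term $a_k=X\operatorname{sgn}(X^\top x_k)/(Nc_{X,\min})$ satisfies
$$a_k\in\mathcal S,\qquad a_k^\top w_k\ge\|w_k\|,\qquad\|a_k\|\le\chi.\tag{6}$$
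The last bound holds because $u^\top X\operatorname{sgn}(X^\top x_k)\le\|X^\top u\|_1$ for every unit vector $u\in\mathcal S$.

### A.2 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Lemma 1 with $Q=O'$ gives
$$x_{k+1}=x_k-h_k\big(a_k+\rho_1\operatorname{sgn}(t_k)v+\xi_k\big),\qquad t_k=v^\top x_k,\qquad\|\xi_k\|\le\gamma\rho_1 .$$
Hence $\|w_{k+1}-w_k\|\le(1+2\gamma)h_k$ and $\|y_{k+1}-y_k\|\le(1+\gamma)\rho_1h_k$. Put $H_k=\sum_{i\ge k}h_i$.

Suppose that $v^\top b^*\ne0$. By symmetry we may assume $v^\top b^*>0$. Let $j$ be the least index such that $t_i>0$ for all $i\ge j$. For these $i$ we have $t_{i+1}\le t_i-(1-\gamma)\rho_1h_i$, so
$$(1-\gamma)\rho_1H_j\le t_j.\tag{7}$$
In particular $\sum_k h_k<\infty$, so the $x_k$ are bounded. Since $b^*\in\mathcal S_\perp$, it follows that $w_k\to0$. Therefore
$$\|w_k\|\le(1+2\gamma)H_k\qquad\text{for all }k.\tag{8}$$

If $j=0$, then (7), (8) and $\rho\le(1+\gamma)\rho_1$ give
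$$t_0\ge\frac{1-\gamma}{(1+2\gamma)(1+\gamma)}\,\rho\|w_0\|\ge(1-4\gamma)\rho\|w_0\|,$$
contrary to (3).

So $j=k+1$ for some $k$ with $t_k\le0$. Then $t_{k+1}\le(1+\gamma)\rho_1h_k$, and (7) gives
$$H_{k+1}\le1.1\,h_k.\tag{9}$$
Since $\nu_k\le\frac14$, we have $h_k\le\|x_k\|/3$, and so $H_k\le0.7\|x_k\|$. By (8), $\|w_k\|\le0.714\|x_k\|$, whence $\|y_k\|\ge0.7\|x_k\|$. Thus for all $i>k$,
$$\|x_i\|\ge\|y_i\|\ge\|y_k\|-(1+\gamma)\rho_1H_k\ge0.69\|x_k\|.$$
Admissibility now gives
$$H_{k+1}\ge0.69\|x_k\|\sum_{i>k}\nu_i\ge0.69\cdot\tfrac52\cdot\tfrac34\,h_k>1.2\,h_k,$$
which contradicts (9). ∎

**Proof of Theorem 3.** If all $c'$ starting points satisfy (3), then every limit that lies in $\mathcal S_\perp$ is orthogonal to $v$, so the algorithm fails. For Gaussian $x_0$, the ratio $\sqrt d\,v^\top x_0/\|w_0\|$ is a Student variable with $d$ degrees of freedom. This gives the first bound.

Since $1-p(t)\le e^{-t^2/2}$, conditioning on $w_0$ gives
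$$1-p_d(t)\le\mathbb Ee^{-t^2\|w_0\|^2/(2d)}=(1+t^2/d)^{-d/2}.$$
A union bound over the runs gives the second bound. ∎

### A.3 Proof of Corollary 4

We first recall the claim. Following Zhu et al. (2018), let $N\eta_X$ be the supremum of $\|(I-bb^\top)X\operatorname{sgn}(X^\top b)\|$ over unit vectors $b\in\mathcal S$. Put $\delta=\eta_X/c_{X,\min}+\rho$ and $\tan\theta_0=\|w_0\|/\|y_0\|$. The conditions on the starting points and steps in Assumption 1 and Theorem 1 of Giampouras et al. read $\delta\le1$, $\mu^0\le\mu'$ and
$$\delta\tan\theta_0<1,\qquad K_*\ge\frac{1}{\sqrt2\,\beta\mu'Nc_{X,\min}(1-\delta)},\qquad K_0\ge\frac{\tan\theta_0}{\nu_0(1-\delta\max\{1,\tan\theta_0\})}.\tag{10}$$
Their Theorem 7 asserts a failure probability of at most $2e^{-C_2\epsilon^2}$ whenever
$$1-C_1\sqrt{c'/D}-\epsilon/\sqrt D>\sqrt{c'}\,\kappa\,(\eta_O+c_{O,\max}-c_d),\tag{11}$$
where
$$\kappa=\frac{M\mu^0\beta^{-K_0/K_*}}{1-r_0},\qquad r_0=\beta^{1/K_*}\,\frac{1+\mu^0\big(N(\eta_X+c_{X,\max})+M(\eta_O+c_{O,\max})\big)}{1-\mu^0Mc_D}.$$
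Its proof also requires $r_0<1$.

Take $c=c'=2$, a set of $N=\lceil5^{\sqrt d}\rceil$ inliers whose deviation in (2) is at most $4/\sqrt N$, and the single outlier $v$. Then $\rho=\Theta(\sqrt d\,5^{-\sqrt d})$ and $\mu'Nc_{X,\min}=\frac14$. By (6) and Pythagoras' theorem, $\eta_X/c_{X,\min}\le\sqrt{\chi^2-1}$. Hence $\delta=o(d^{-1/2})$.

Choose $\nu_0=1/10$, $\beta=1/2$, $K_*=6$ and $K_0=\lfloor12\sqrt d\rfloor$. These steps are admissible, and for large $d$ the conditions (10) hold whenever $\tan\theta_0\le\sqrt d$. Moreover $r_0\to1.1\cdot2^{-1/6}<0.99$, so $\kappa=O(\rho\,4^{\sqrt d})\to0$. Thus (11) holds with $\epsilon=\sqrt D/2$, even if the term $-c_d$ is deleted. The asserted failure probability is $2e^{-C_2D/4}$.

Let $v'\in\mathcal S_\perp$ be a unit vector orthogonal to $v$. For Gaussian $x_0$, the event
$$\sqrt d/2\le\|w_0\|\le2\sqrt d,\qquad v'^\top x_0\ge2,\qquad|v^\top x_0|<\rho$$
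has probability $\Omega(\rho)$. For large $d$ it implies both $\tan\theta_0\le\sqrt d$ and (3), with $\gamma=1/100$. It occurs for both runs with probability $\Omega(\rho^2)\ge25^{-\sqrt d}$, and then the algorithm fails by Lemma 2. ∎

### A.4 Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Put $\theta=(\alpha/(4e))^2$, $\sigma=r/\theta$ and $C_\alpha=3/(\alpha\theta^2)$. Then $2\sqrt\sigma\le C_\alpha\sqrt r$. If $2\sqrt\sigma\ge1$, take $E=\{0\}$.

Otherwise choose a maximal sequence of heavy vectors $u_1,\dots,u_J$, each at distance more than $2\sqrt\sigma$ from the span of its predecessors. Let $E$ be their span. Every heavy vector is within $2\sqrt\sigma$ of $E$, so it remains to bound $J$.

Let $I\subset\{1,\dots,J\}$ have size $j\ge1$, and let $U$ have columns $u_i$, $i\in I$. Then $\det(U^\top U)\ge(4\sigma)^j$ and $\operatorname{tr}(U^\top U)=j$. Suppose that exactly $\ell$ singular values of $U$ are at least $\sigma$. The product of their squares is at most $e^j$, because $x\le e^x$. So $(4\sigma)^j\le e^j\sigma^{2(j-\ell)}$. As $\sigma<1$, this forces $\ell\ge j/2$.

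Suppose that $|u_i^\top z|\le r$ for all $i\in I$. Then the projection of $z$ onto the span of the $\ell$ leading left singular vectors of $U$ has norm at most $r\sqrt j/\sigma=\theta\sqrt j$. The projection of $g$ therefore has squared norm at most $2L^2+2\theta^2j$. By (4),
$$\mathbb P\big(|u_i^\top z|\le r\text{ for all }i\in I\big)\le e^{L^2/\theta^2}e^j\theta^{j/2}=e^{L^2/\theta^2}(\alpha/4)^j .$$

Let $K$ be the number of $i\le J$ with $|u_i^\top z|\le r$, so that $\mathbb EK\ge\alpha J$. The variable $2^K$ counts the sets $I$, including the empty set, for which the displayed event occurs. By Jensen's inequality,
$$2^{\alpha J}\le\mathbb E\,2^K\le e^{L^2/\theta^2}(1+\alpha/4)^J .$$
Thus $\alpha J(\log2-\frac14)\le L^2/\theta^2$, and $J\le C_\alpha L^2$. ∎

**Proof of Lemma 6.** If $E=\{0\}$, there are no heavy vectors. Otherwise take a $\tau$-net of the unit sphere of $E$ with at most $(3/\tau)^{C_\alpha L^2}$ points. Every heavy $u$ is within $3\tau$ of some net point $u_0$.

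Let $G=[g_1\cdots g_m]$ hold the Gaussian vectors coupled with the $z_i$. By (5), $\|G\|\le2A\sqrt m$ except with probability $e^{-A^2m/2}$. If $u^\top z_i=0$ for all $i$, then $|u^\top g_i|\le L$ for all $i$. On the event $\|G\|\le2A\sqrt m$ this gives
$$\sum_{i\le m}(|u_0^\top g_i|-L)_+^2\le\|G^\top(u_0-u)\|^2\le36A^2\tau^2m .$$
For a fixed $u_0$, the sum is this small with probability at most $e^{36A^2\tau^2tm}\varphi(t)^m$, by Markov's inequality. Summing over the net completes the proof. ∎

### A.5 Proof of Lemma 7

Let $\psi$ be the law of $z$. Put $k=\lceil n/2\rceil\le n-1$ and $s=\alpha r/2$. The hypothesis says that $\eta:=L^2/(s^2n)\le\alpha^4/60$.

**Step 1: auxiliary vectors.** Let $\phi_s$ be the density of $\mathcal N(0,s^2I_n)$, and let $g'$ be a standard Gaussian vector independent of $(z,g)$. For $y\in\mathbb R^n$, define a finite measure and its total mass by
$$\psi_y(V)=\mathbb E\big[\phi_s(y-z)\mathbf 1_V(z)\big],\qquad f(y)=\psi_y(\mathbb R^n)>0 .$$
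Thus $f$ is the density of $z+sg'$, and $\psi_y/f(y)$ is the conditional law of $z$ given $z+sg'=y$.

Independently of $z_1,\dots,z_m$, draw $y$ from $f$. Then draw $z_1',\dots,z_k'$ independently from $\psi_y/f(y)$.

**Step 2: they avoid small subspaces.** Since $\|y-z\|^2\ge\frac12\|y-g\|^2-L^2$, we have
$$\phi_s(y-z)\le e^{\eta n/2}\,2^{n/2}\,\phi_{\sqrt2s}(y-g).$$
Let $\tilde f$ be the density of $g+\sqrt2sg'$. Given that this sum equals $y$, the vector $g$ is Gaussian with covariance $\frac{2s^2}{1+2s^2}I$, and $\frac{2s^2}{1+2s^2}\ge s^2$.

A subspace $V$ with $\dim V<k$ has codimension at least $n/2$, and $z\in V$ implies $\operatorname{dist}(g,V)\le L$. Applying (4) to the conditional law of $g$, we get for every such $V$ and every $y$
$$\psi_y(V)\le e^{\eta n/2}\,2^{n/2}(2e\eta)^{n/4}\tilde f(y)\le(8e^2\eta)^{n/4}\tilde f(y)\le\alpha^n\tilde f(y).\tag{12}$$

**Step 3: they often fall together in a subspace with a light normal.** Fix a subspace $W$ with $\psi(W)>6\alpha^n$ that is orthogonal to a light vector $u$. Let $\mathcal F_W$ be the event that $z'_1,\dots,z'_k$ are linearly independent and lie in $W$. Exposing them one at a time and using (12) gives
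$$\mathbb P(\mathcal F_W\mid y)\ge\Big(\frac{F(y)}{f(y)}\Big)^k,\qquad F(y)=\big(\psi_y(W)-\alpha^n\tilde f(y)\big)_+ .$$

Consider the slab $B=\{y:|u^\top y|\le s\}$. Since $u\perp W$,
$$\int_B\psi_y(W)\,dy=\mathbb P(z\in W,\ |u^\top g'|\le1)\ge\tfrac23\psi(W).$$
Hence $\int_BF\ge\frac23\psi(W)-\alpha^n\ge\psi(W)/2$. Since $u$ is light,
$$\int_Bf\le\mathbb P(|u^\top z|\le r)+\mathbb P(s|u^\top g'|\ge r-s)\le\alpha+\frac s{r-s}\le2\alpha .$$
Hölder's inequality now gives
$$\mathbb P(\mathcal F_W)\ge\int_B\frac{F^k}{f^{k-1}}\ge\frac{(\int_BF)^k}{(\int_Bf)^{k-1}}\ge2\alpha\Big(\frac{\psi(W)}{4\alpha}\Big)^k.\tag{13}$$

**Step 4: swapping.** Now let $W=\operatorname{span}(z_1,\dots,z_m)$, and let $\mathcal E$ be the event that $W$ is orthogonal to a light vector. On $\mathcal E$ we have $\dim W\le n-1$ and $\psi(W)<\alpha$.

First consider the part of $\mathcal E$ on which $\psi(W)\le6\alpha^n$. Some $n-1$ of the $z_i$ span $W$, and the other $m-n+1$ lie in that span. We sum over the choice of the spanning vectors and condition on them. Since $n(m-n+1)\ge m$, the probability is at most
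$$2^m(6\alpha^n)^{m-n+1}\le(12\alpha)^m.\tag{14}$$

The rest of $\mathcal E$ is the union, over $\delta\in\{\alpha/2,\alpha/4,\dots\}$, of the events
$$\mathcal E_\delta=\mathcal E\cap\big\{\max(\delta,6\alpha^n)<\psi(W)\le2\delta\big\}.$$
Conditioning on $z_1,\dots,z_m$ and using (13) gives
$$\mathbb P(\mathcal E_\delta\cap\mathcal F_W)\ge2\alpha\Big(\frac\delta{4\alpha}\Big)^k\,\mathbb P(\mathcal E_\delta).$$

On $\mathcal E_\delta\cap\mathcal F_W$, the vectors $z'_1,\dots,z'_k$ together with some $n-1-k$ of the $z_i$ span $W$. The remaining $m-n+1+k$ vectors $z_i$ lie in this span, whose $\psi$-mass is at most $2\delta$. For each choice of indices, the remaining vectors are independent of the spanning ones. Hence
$$\mathbb P(\mathcal E_\delta\cap\mathcal F_W)\le2^m(2\delta)^{m-n+1+k}.$$

Comparing the two bounds gives $\mathbb P(\mathcal E_\delta)\le2^m(8\alpha)^k(2\delta)^{m-n+1}/(2\alpha)$. Since $\sum_\delta(2\delta)^{m-n+1}\le2\alpha^{m-n+1}$ and $k+m-n\ge m/2$,
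$$\sum_\delta\mathbb P(\mathcal E_\delta)\le2^m8^k\alpha^{k+m-n}\le(16\sqrt\alpha)^m .$$
Adding (14) completes the proof. ∎

### A.6 Proof of Theorem 8

**(a)** Fix $\alpha$ and $A\ge3$ such that $16\sqrt\alpha\le p(L)$ and $e^{-A^2/2}\le p(L)$. Take $r=n^{-1/3}$ and $t=1/\tau$. Lemmas 6 and 7 apply for large $n$. We have $\tau^2t\to0$ and $(3/\tau)^{C_\alpha L^2}=e^{o(n)}$. By dominated convergence, $\varphi(t)\to p(L)$. A proper subspace has a unit normal, which is either heavy or light. Adding the bounds of the two lemmas gives the claim.

**(b)** We may assume that $L=\sqrt{(2-\varepsilon)\log n}$. Let $Z=[z_1\cdots z_n]$, and let $d_i$ be the distance from $z_i$ to the span of the other columns.

Fix $\alpha$, and apply Lemma 6 with $r=1/n$, $m=n-1$, $A=3$ and $t=1$. Here $\tau^2m\le C_\alpha^2$ and $(3/\tau)^{C_\alpha L^2}=e^{O(\log^2n)}$, while
$$1-\varphi(1)\ge\tfrac12\big(1-p(L+1)\big)=n^{-1+\varepsilon/2-o(1)}.$$
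So with probability $1-o(1)$, every unit normal of the columns other than $z_i$ is light. Hence $\mathbb P(d_i\le1/n)\le\alpha+o(1)$. Since $\alpha$ is arbitrary, Markov's inequality shows that with probability $1-o(1)$,

(i) at most $n/2$ indices $i$ have $d_i\le1/n$.

The following also hold with probability $1-o(1)$:

(ii) $\|Z\|\le(3+L)\sqrt n$;

(iii) every column is at distance at least $1$ from the span of any $n/2$ or fewer other columns.

Here (ii) follows from (5). By (4), (iii) fails with probability at most $n2^n(2e(L+1)^2/n)^{n/4}$.

Suppose that (i)–(iii) hold and $\sigma_n(Z)<n^{-3}$. Then some $a$ with $\|a\|_\infty=1$ has $\|Za\|\le n^{-5/2}$. Let $I=\{i:|a_i|\ge n^{-3/2}\}$. Each $i\in I$ has $d_i\le\|Za\|/|a_i|\le1/n$, so $|I|\le n/2$ by (i). As $I$ contains an index with $|a_i|=1$, (iii) gives $\|\sum_{i\in I}a_iz_i\|\ge1$. By (ii), $\|\sum_{i\notin I}a_iz_i\|\le(3+L)/\sqrt n$. For large $n$ these two bounds contradict $\|Za\|\le n^{-5/2}$.

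**(c)** If $m\le n\log n$, apply (b) with $\varepsilon/2$. Otherwise assume $L=\sqrt{(2-\varepsilon)\log m}$, and expose copies of $z$ one at a time. If the current span $V$ has codimension $j\ge1$, the next copy leaves $V$ with probability at least $\mathbb P(\operatorname{dist}(g,V)>L)$. This is at least $1-p(L)=m^{-1+\varepsilon/2-o(1)}$. By (4), it is at least $1/2$ when $j\ge4eL^2$. The expected number of copies needed to span is thus at most
$$2n+\frac{4eL^2}{1-p(L)}=o(m).$$
Markov's inequality completes the proof. ∎

### A.7 Proof of Lemma 9

Lemma 1 with $Q=O$ gives $x_{k+1}=x_k-h_k(a_k+\xi_k)$ with $\|\xi_k\|\le\rho$. Put $s_k=\|w_k\|$. By (6),
$$\|y_{k+1}-y_k\|\le\rho h_k,\qquad s_{k+1}\le s_k+2\chi h_k,\qquad s_{k+1}^2\le s_k^2-2(1-\gamma)h_ks_k+4\chi^2h_k^2 .$$

Call step $k$ *regular* if $2\chi^2h_k\le\gamma s_k$. For a regular step, $s_{k+1}^2\le s_k^2-2(1-2\gamma)h_ks_k$, and hence
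$$s_{k+1}\le s_k-(1-2\gamma)h_k.\tag{15}$$
For an irregular step, $s_k<2\chi^2h_k/\gamma\le\beta^k\|x_k\|/6$, and so $s_{k+1}\le\beta^k\|x_k\|/3$. If also $\|y_k\|\le3R/2$, then $\|x_k\|\le\frac65\|y_k\|\le2R$, and
$$\max(s_k,s_{k+1})\le\tfrac23\beta^kR.\tag{16}$$

**The perturbation is small.** We show by induction that $\|y_k-y_0\|\le R/2$ for all $k$. Suppose that this holds for all $k\le K$. By (15) and (16), the steps $k\le K$ with $s_k>R$ are regular and form an initial segment. Their $h_k$ therefore sum to at most $s_0/(1-2\gamma)$. Each other step $k\le K$ has $\|x_k\|\le2R$, and so $h_k\le3R\nu_k$. Hence $\sum_{k\le K}h_k\le H$, and $\|y_{K+1}-y_0\|\le\rho H\le R/2$.

It follows that $\sum_kh_k\le H$. So $x_k$ converges, and $z=\lim y_k$ satisfies $\|z-y_0\|\le\rho H$. In particular $z\ne0$.

**The limit is a normal vector.** By (16), it suffices to show that infinitely many steps are irregular. Suppose that $k$ is the last irregular step. Then (15), (16) and $\|x_i\|\ge R/2$ give
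$$\tfrac23\beta^kR\ge s_{k+1}\ge\tfrac12\sum_{i>k}h_i\ge\tfrac14\beta^{k+1}TR .$$
This is impossible, because $\beta T=T-\nu_0\ge3$.

Suppose instead that all steps are regular. Since $\|x_k\|\ge(s_k+R/2)/\sqrt2$, (15) gives
$$s_{k+1}+R/2\le(1-\nu_k/3)(s_k+R/2).$$
Thus $R/2\le e^{-T/3}(s_0+R/2)$, contrary to the lower bound on $T$. ∎

### A.8 Proofs of Theorem 10 and Corollary 11

**Proof of Theorem 10.** In each part we have $\Lambda\le\lambda$ for some $\lambda=o(\sqrt c)$, and so $\rho\to0$. Fix $\gamma\in(0,1/4]$ and $\omega\ge4$. Call $x_0\sim\mathcal N(0,I_D)$ *typical* if
$$\|w_0\|\le(1+\gamma)\sqrt d\quad\text{and}\quad\sqrt c/\omega\le\|y_0\|\le\omega\sqrt c .$$
By Gaussian concentration and (4), the probability that $x_0$ is atypical is at most
$$e^{-\gamma^2d/2}+e^{-(\omega-1)^2c/2}+(\sqrt e/\omega)^c .$$
Since $d/c\to\infty$, this is at most $(2/\omega)^c$ for large $c$.

For typical $x_0$ and large $c$, Assumption A gives
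$$4+3\log(1+2\|w_0\|/R)\le\tfrac32\log(d/c)+O(1)\le T$$
and
$$\rho H\le\lambda\Big(\frac{1+\gamma}{1-2\gamma}+3\omega T\sqrt{c/d}\Big)\le(1+7\gamma)\lambda=:L .$$
As $L=o(\sqrt c)$, all hypotheses of Lemma 9 hold.

For typical $x_0$, let $z$ be the vector given by Lemma 9. For atypical $x_0$, put $z=y_0$. Then $z$ is an $L$-perturbed Gaussian in $\mathcal S_\perp\cong\mathbb R^c$. All runs use the same data and steps, so they yield independent copies $z_1,\dots,z_{c'}$. Therefore
$$\mathbb P(\text{failure})\le c'(2/\omega)^c+\mathbb P(\operatorname{rank}[z_1\cdots z_{c'}]<c).\tag{17}$$

(a) If $\log c'=o(c)$, then $c'(2/\omega)^c\to0$. So with probability $1-o(1)$ all starting points are typical, and Lemma 9 applies to every run.

(b) Suppose that $c'\le Cc$, and choose $\omega=4p(\lambda)^{-C}$. For large $c$, the first term of (17) is at most $p(\lambda)^{c'}$. By Theorem 8(a), the second is at most $\big(p((1+7\gamma)\lambda)+o(1)\big)^{c'}$. Since $\gamma$ is arbitrary, the claim follows.

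(c) Choose $\gamma$ with $(1+7\gamma)^2(2-\varepsilon)\le2-\varepsilon/2$. Then (17) and Theorem 8(c) give the first assertion. For the second, apply Theorem 8(b) to the first $c$ runs. When all starting points are typical, $\|z_i\|\le\frac32\omega\sqrt c\le c$. Normalizing these columns therefore divides $\sigma_c$ by at most $c$, and appending the other columns cannot decrease it. ∎

**Proof of Corollary 11.** Theorem 10 holds along every sequence of datasets, and every dataset has admissible steps satisfying Assumption A. This gives the upper bounds.

For the lower bounds, use (2) to choose inliers with $N/d\to\infty$, $c_{X,\min}\sim c_d$ and $\gamma:=\chi-1\to0$. Let $O'$ be empty and put $M_1=\lfloor\lambda Nc_{X,\min}/\sqrt d\rfloor$, where $\lambda=\sqrt{a\log c'}$ in part (b). Then $\rho_1\to0$ and $(1-o(1))\lambda\le\Lambda\le\lambda$.

In part (a), Theorem 3 shows that every admissible rule fails with probability at least $(p(\lambda)-o(1))^{c'}$. In part (b) we have $\lambda^2=o(d)$, so Theorem 3 bounds the success probability of every admissible rule by
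$$c'e^{-(1-o(1))\lambda^2/2}=(c')^{1-a/2+o(1)}.$$
This tends to $0$ when $a>2$. ∎
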